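# Learning Equilibrium Play in Stochastic Parallel Gaussian Interference Channels Without a Weak-Interference Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient and water-filling methods for power control in fading parallel Gaussian interference channels are guaranteed to reach a Nash equilibrium only when the interference is weak or specially structured. We show that learning itself needs no such condition. We assume that the gains are bounded and i.i.d. over time with an unknown joint law, that peak-to-average power ratios are bounded, and that synchronized users see only noisy gradient feedback from their own receivers. For a fixed number of users, we give a distributed algorithm that, with high probability, brings every user within $\varepsilon$ nats per channel of its best response in $\tilde O(1/(\varepsilon(\mu+\varepsilon)))$ slots. Here $\mu\ge0$ is a known lower bound on the curvature of a user's rate in its own power. This time does not depend on the number of channels, and it is optimal up to logarithms even for an isolated link. A second algorithm needs a number of slots polynomial in the number of users. For networks of bounded density whose path-loss exponent exceeds the dimension, a third algorithm gives each user the same guarantee with probability $1-\varepsilon$, in a time that is polynomial in $1/\varepsilon$ and independent of the numbers of users and channels. The algorithms send data by varying transmit powers, and local computation is not counted.

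## I. Introduction

When several communication pairs share a set of frequency bands and treat interference as noise, their power allocations form a noncooperative game. For deterministic channels, iterative water-filling reaches the Nash equilibrium (NE) of this game under conditions that limit the cross gains or impose symmetry on them [2]–[4].

Lin and Lok [1] posed the problem for fading channels with unknown statistics. Each user maximizes its expected rate and observes only a noisy gradient, measured at its own receiver. Their convergence theorems for projected gradient play require a certain matrix $\boldsymbol\Gamma$ to be positive definite for almost every channel realization. They identify this weak-interference condition as their main assumption and note that the earlier algorithms need similar ones.

Later guarantees also rely on structure: a potential function for multiple access channels [5], monotonicity [6], or a contractive proximal best response [7]. Random search procedures [8], [9] apply much more generally, and related rules have been used in power control [10]. Applied here, they would search a grid of size exponential in the product of the number of users $N$ and the number of channels $K$. For general games, even unrestricted communication protocols need exponentially many bits in $N$ to reach an approximate NE [11]. It is therefore natural to ask whether weak interference is what makes the game of [1] quickly learnable.

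We show that it is not. In the model of [1], with bounded gains and bounded peak-to-average power ratios, we prove the following.

1. For fixed $N$, an $\varepsilon$-NE can be learned in $\tilde O(1/(\varepsilon(\mu+\varepsilon)))$ slots, uniformly in $K$ and in the fading law (Theorem 1). A single user without interference needs as long, up to logarithms (Theorem 2).
2. The dependence on $N$ can be made polynomial, at the cost of squaring the dependence on $\varepsilon$ (Theorem 3).
3. In networks of bounded density with summable path loss, the dependence on $N$ disappears if the guarantee is required for each user separately (Theorem 4).

Users have no side channel, but a user can signal to those it interferes with by varying its power. The difficulty is that a cross link may be one-way, arbitrarily faint, or confined to a few channels, and the sender does not know which. Our main observation is that one quantity controls both the rate at which a link can carry data and the error made by ignoring it (Lemma 1). A link that cannot deliver the needed data in the available time does not matter at the accuracy attainable in that time.

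Several ingredients come from earlier work. Signalling through actions is used in games [12] and in multi-player bandits [14]. The closest work in power control is that of Zhang, Varma, Lasaulce and Visoz [13], who exchange channel estimates by power modulation. The belief update in Section IV is the multiplicative-weights method of Hardt and Rothblum [15]. Section V uses a directed form of the Linial–Saks decomposition [16]. The idea of sacrificing a few players to isolate the rest is discussed in [17], and the role of geometry in local coordination is studied in [18].

Section II gives the model. Section III presents the first algorithm and the lower bounds. Sections IV and V treat many users and spatial networks, and Section VI concludes. Proofs are in the appendices.

## II. System Model and Problem Formulation

### A. System Model

The users $\mathcal N=\{1,\dots,N\}$ share the channels $\mathcal K=\{1,\dots,K\}$. Let $G_{ji}^k$ be the power gain from source $i$ to destination $j$ on channel $k$, divided by the noise power there. User $j$ chooses its powers from
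$$\Phi_j=\Big\{p_j\in\mathbb R^K:\ 0\le p_j^k\le\bar p_j^k,\ \sum_kp_j^k\le p_j^{\max}\Big\},$$
with units chosen so that the masks satisfy $\bar p_j^k\le1$. Its expected rate and the gradient in its own powers are
$$\bar R_j(p)=\sum_k\mathbb E\ln\Big(1+\frac{G_{jj}^kp_j^k}{1+\sum_{i\ne j}G_{ji}^kp_i^k}\Big),\qquad \bar s_j^k(p)=\mathbb E\,\frac{G_{jj}^k}{1+\sum_iG_{ji}^kp_i^k}.\tag{1}$$

We assume the following for an integer $\Lambda\ge2$ and a number $\beta\ge0$.

**(A1)** The gain vectors of different slots are i.i.d., and $0\le G_{ji}^k\le\Lambda$ almost surely. The joint law across links and channels is arbitrary. Moreover, $\max_k\bar p_j^k\le p_j^{\max}$ and $K/\Lambda\le p_j^{\max}\le K$.

**(A2)** After slot $n$, user $j$ receives numbers $\hat s_j^k(n)\in[-2\Lambda,2\Lambda]$. Given the past and the transmitted profile $p(n)$, the mean of $\hat s_j^k(n)$ is within $\beta$ of $\bar s_j^k(p(n))$.

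The feedback $f_j^k/p_j^k$ of [1], extended continuously to $p_j^k=0$, is the random variable inside the second expectation in (1). It satisfies (A2) with $\beta=0$. Assumption (A2) also allows persistent zero-mean estimation errors and a small bias.

Let $\mu\ge0$ be any known number such that
$$\mu\le\mathbb E\Big[\Big(\frac{G_{jj}^k}{1+\sum_iG_{ji}^k}\Big)^2\Big]\quad\text{for all }j,k.\tag{2}$$
The value $\mu=0$ is always admissible. A positive value exists whenever no direct gain vanishes almost surely, however strong the cross gains are.

For $u,v\in\mathbb R^K$ we write $\langle u,v\rangle=K^{-1}\sum_ku^kv^k$ and $\|u\|^2=\langle u,u\rangle$.

### B. Game Theoretical Formulation

**Definition 1.** The *gap* of user $j$ at a feasible profile $p$ is
$$\Delta_j(p)=\frac1K\Big(\max_{q\in\Phi_j}\bar R_j(q,p_{-j})-\bar R_j(p)\Big).$$
The profile is an *$\varepsilon$-NE* if $\Delta_j(p)\le\varepsilon$ for every $j$.

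In a *distributed algorithm*, the users share a slot clock. In each slot, user $j$ picks a point of $\Phi_j$ using only its own feedback, its own constraints, private coins and public parameters. In Sections III and IV, each user knows its index. The public parameters there are $N,K,\Lambda,\mu$, the accuracy $\varepsilon\in(0,\frac12]$ and the failure probability $\varphi\in(0,\frac12]$. As in [1], users follow the prescribed rule.

The following example shows why we go beyond gradient play.

**Example 1.** Let $K=2$, with all masks and budgets equal to $1$. Call user $j$ an *inverter* if its direct gains are $(1,1/9)$ and its only nonzero cross gain is $G_{j,j-1}^1=16$. Writing $x_j=p_j^1$, the derivative of $\bar R_j/2$ along its budget line is
$$\frac12\Big(\frac1{1+16x_{j-1}+x_j}-\frac1{10-x_j}\Big).\tag{3}$$
A ring of three inverters has the NE $x_j=1/2$. It is unique, because a composition of three nonincreasing best responses has only one fixed point. The linearized gradient dynamics have eigenvalues $-(1+8z)/9.5^2$ with $z^3=1$. Two of them have positive real part, so the NE is unstable.

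## III. Learning NE at the Optimal Rate

Throughout, put
$$\delta=\frac{\varepsilon}{2\Lambda+2},\qquad\gamma=\frac1{14}\max\Big\{\frac\varepsilon2,\sqrt{\mu\varepsilon}\Big\}.\tag{4}$$
Thus $\gamma^2$ is of order $\varepsilon(\mu+\varepsilon)$. For a resolution $\eta\in(0,1]$ to be chosen, put
$$J=1+\lceil\log_2(\Lambda/\eta)\rceil,\qquad\xi=\frac{\eta^2}{16\Lambda^2}.$$

### A. Probes and Cross Links

Split the channels into $2\Lambda$ fixed groups of size at most $\lceil K/(2\Lambda)\rceil$. By (A1), a user can transmit at its mask on any one group without exceeding its budget.

Let $p$ be a profile that respects the masks, and let $\ell\ge1$ be a confidence parameter. In a *probe of $p$ with accuracy $a$*, the groups are visited in turn for $\lceil32\Lambda^2\ell/a^2\rceil$ slots each. The users transmit $p$ on the current group and nothing elsewhere. The *reading* of user $j$ on channel $k$ is its average feedback over the slots of that channel's group.

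Call channel $k$ *corrupted* for $j$ if, in some probe of the algorithm, the reading differs from the average of the conditional means by more than half that probe's accuracy. On an uncorrupted channel, a reading with accuracy $a\ge2\beta$ is within $a$ of $\bar s_j^k(p)$.

Call $j$ *reliable* if fewer than $\xi K$ channels are corrupted for it. If the algorithm makes $\Pi$ probes, the Azuma–Hoeffding and Markov inequalities give
$$\Pr(j\text{ is not reliable})\le2\Pi e^{-\ell}/\xi.\tag{5}$$
This bound does not involve $K$ and needs no independence across channels.

For $i\ne j$, let $\bar p^{(i)}$ be the profile in which $i$ is at its mask and all others are silent. The *signature* of the link from $i$ to $j$ is
$$b_{ji}^k=\bar s_j^k(0)-\bar s_j^k(\bar p^{(i)})\in[0,\Lambda].$$
In *link discovery*, the users probe $0,\bar p^{(1)},\dots,\bar p^{(N)}$ with accuracy $\eta/8$. Differences of readings give estimates $\hat b_{ji}^k$. For each scale $a\in\{\eta,2\eta,\dots,2^{J-1}\eta\}$, let
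$$C_{ji}(a)=\{k:\hat b_{ji}^k\ge a\}.$$
We say that $j$ *hears* $i$ if $|C_{ji}(a)|\ge(\eta/a)^2K$ for some scale $a$.

**Lemma 1.** Let $\beta\le\eta/16$, let $j$ be reliable, and let $i\ne j$.

(i) Whatever the other powers are, varying $p_i^k$ within its mask changes $\bar s_j^k$ by at most $b_{ji}^k$. Also, $b_{ji}^k\le\mathbb E[G_{jj}^kG_{ji}^k]$.

(ii) If $j$ does not hear $i$, then $\|b_{ji}\|\le4\eta\sqrt J$. If $b_{ji}=0$, then $j$ does not hear $i$.

(iii) With the other users silent, $i$ can broadcast a *packet* of $K$ bits in $O(\Lambda^3J\ell/\eta^2)$ slots, so that $j$ decodes it if $j$ hears $i$. The schedule and the code do not depend on the link.

*Proof:* See Appendix A.

### B. Learning Algorithm I

Let $\mathcal N_j$ consist of $j$ and the users it hears. Draw an arc $i\to j$ when $j$ hears $i$. The *ancestors* of $j$ are the users with a directed path to $j$, including $j$ itself.

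In a *round*, the users take turns broadcasting all the records they know, padded to a fixed length. After $N$ rounds, each user has the records of all its ancestors. We call this *flooding*. A user need not learn who hears it, so different users may end with different information. They must nevertheless choose compatible powers.

Let $\Phi_j'\subseteq\Phi_j$ be obtained by rounding the masks and $p_j^{\max}/K$ down to multiples of $\delta$. Denote the rounded masks by $\tilde p_j^k$. A *model* for user $j$ is a family of continuous functions $\sigma_j^k$ of $(p_i^k)_{i\in\mathcal N_j}$ with values in $[0,\Lambda]$.

Given models, define the *canonical profile* by processing the strongly connected components in topological order. For each component, with its ancestors outside it already assigned, choose powers $p_j\in\Phi_j'$ for its members such that
$$\langle\sigma_j(p),q-p_j\rangle\le\delta\quad\text{for all }q\in\Phi_j'.\tag{6}$$
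The choice is made by a fixed deterministic rule that uses only the data of the component and its ancestors.

**Lemma 2.**

(i) The canonical profile exists. User $j$ can compute the powers of all its ancestors $i$ from their data $(i,\mathcal N_i,\Phi_i',\sigma_i)$.

(ii) Let a feasible profile $p$ agree with the canonical profile on $\mathcal N_j$. If $\|\sigma_j(p)-\bar s_j(p)\|\le14\gamma$, then $\Delta_j(p)\le\varepsilon$.

*Proof:* See Appendix B.

Let $\eta$ be the largest power of $1/2$ satisfying
$$4N\eta\sqrt J\le\gamma.\tag{7}$$
Let $D$ be the least positive integer such that, with $\kappa=1+\ln D$,
$$2N\Lambda\kappa^Ne^{-D/(1+\Lambda)}\le\gamma.\tag{8}$$
Put $\zeta=\gamma/\kappa^N$, and let $t_1,\dots,t_D$ be the Chebyshev nodes of $[0,1]$. The number of probes $\Pi$ does not depend on $\ell$, and we take $\ell=\ln(2N\Pi/(\xi\varphi))$.

> **Algorithm I**
>
> **Step 1: Discovery.** Perform link discovery.
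>
> **Step 2: Measurement.** For each $u\in\{1,\dots,D\}^N$, probe the profile $p_i^k=\tilde p_i^kt_{u_i}$ with accuracy $\zeta$. Round the readings to multiples of $\zeta$.
>
> **Step 3: Flooding.** Each user $j$ floods its index, $\mathcal N_j$, $\Phi_j'$ and its rounded readings.
>
> **Step 4: Computation.** Interpolate the readings of $j$ on channel $k$ by a polynomial of degree less than $D$ in each variable $x_i=p_i^k/\tilde p_i^k$, taking $x_i=0$ when $\tilde p_i^k=0$. Obtain $\sigma_j^k$ by setting $x_i=0$ for $i\notin\mathcal N_j$ and clipping to $[0,\Lambda]$. Each user adopts its part of the canonical profile.

In all our algorithms, overlong messages are truncated, and a user whose data are inconsistent adopts zero power.

### C. Convergence of Algorithm I

**Theorem 1.** Assume (A1) and (A2). There is a constant $C$, depending only on $N$ and $\Lambda$ and polynomial in $\Lambda$, with the following property. If
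$$\beta\le\frac{\sqrt{\varepsilon(\mu+\varepsilon)}}{C\ln(1/\varepsilon)},$$
then Algorithm I stops after at most
$$\frac{C\,\ln^{N+4}\big(1/(\varepsilon\varphi)\big)}{\varepsilon(\mu+\varepsilon)}$$
slots, and its output is an $\varepsilon$-NE with probability at least $1-\varphi$.

Repeating the algorithm gives almost sure convergence with no condition on $\boldsymbol\Gamma$.

**Corollary 1.** Assume (A1) and (A2) with $\beta=0$ and $\mu>0$. There is a distributed algorithm such that, almost surely and outside a deterministic set of slots of density zero,
$$\max_j\Delta_j(p(n))=O\big(n^{-1}\ln^{N+5}n\big).$$
Along the same slots, $p(n)$ converges to the set of NE.

*Proof:* See Appendix C for both statements.

Theorem 1 cannot be improved in $\varepsilon$ or $\mu$ by more than logarithmic factors, and some dependence on $N$ is necessary.

**Theorem 2.** Let $\varepsilon\le1/400$ and $K=2$. Suppose a distributed algorithm stops after $T$ slots and returns an $\varepsilon$-NE with probability at least $3/4$ on every instance of one of the following classes.

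(i) If the class is $N=1$, $\Lambda=2$, $\beta=0$, with a given $\mu\le1/64$, then $T\ge1/(3072\,\varepsilon(\mu+\varepsilon))$.

(ii) If the class is $N=1$, $\Lambda=2$, $\mu=1/12$, then $T\ge1/(96\varepsilon)$, even when all realized gains are observed without error.

(iii) If the class is $N$ users, $\Lambda=16$, $\mu=0$, with error-free feedback, then $T\ge N$.

*Proof:* See Appendix D.

Parts (i) and (ii) extend to any $N$ by adding users without cross gains.

**Remark 1.** The tolerance to bias also covers Rayleigh fading. Suppose that the feedback is error-free and $\Pr(G_{ji}^k>t)\le e^{-t/\Lambda_0}$. Clip the feedback at $\Lambda$ and compare with the game whose gains are $\min\{G_{ji}^k,\Lambda\}$. The bias, the change in each rate per channel, and the change in the right side of (2) are all at most $N(\Lambda+\Lambda_0)e^{-\Lambda/\Lambda_0}$. For fixed $N$, $\Lambda_0$ and peak-to-average ratio, $\Lambda=O(\ln(1/\varepsilon))$ therefore suffices. Only further logarithmic factors enter Theorem 1.

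**Remark 2.** We count channel uses. Computing the canonical profile is a fixed-point problem, and we do not claim that it can be done efficiently.

## IV. Learning NE with Many Users

Algorithm I measures $D^N$ profiles. To avoid this, each user can keep a belief about the fading law at its receiver and test that belief only at candidate equilibria.

Let $M$ be a bound on the number of ancestors. In this section $M=N$. Let $\mathcal G_j$ be the set of vectors $g\in[0,\Lambda]^{\mathcal N_j}$ whose entries are multiples of $h=\gamma/(M\Lambda)$. A *belief* $\pi_j^k$ is a distribution on $\mathcal G_j$. It defines the model
$$\sigma_j^k(p)=\sum_g\pi_j^k(g)\,\psi_g(p^k),\qquad\psi_g(p^k)=\frac{g_j}{1+\sum_{i\in\mathcal N_j}g_ip_i^k}.$$
Put
$$U=\big\lceil M\Lambda^2\gamma^{-2}\ln(1+M\Lambda^2/\gamma)\big\rceil.$$
Choose $\eta$ and $\ell$ as in Section III. Each flooding lasts $M$ rounds.

> **Algorithm II**
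>
> **Step 1: Discovery.** Perform link discovery.
>
> **Step 2: Initialization.** Flood $(j,\mathcal N_j,\Phi_j')$. All beliefs start uniform.
>
> **Step 3: Iteration.** Repeat the following $MU+1$ times.
>
> (a) Compute the canonical profile $p$ and probe it with accuracy $\gamma/2$. Let $y_j$ be the readings of user $j$, clipped to $[0,\Lambda]$ and rounded down to multiples of $\gamma/2$. Put $r_j=y_j-\sigma_j(p)$.
>
> (b) User $j$ reports "keep" if $\|r_j\|\le8\gamma$. It also reports "keep" if it did so in the previous iteration and the powers of $\mathcal N_j$ have not changed. Otherwise it reports $y_j$.
>
> (c) Flood the reports. For each user $j$ that reported $y_j$, every user holding a copy of its beliefs makes the update
> $$\pi_j^k(g)\ \leftarrow\ \text{const}\cdot\pi_j^k(g)\exp\big(r_j^k\psi_g(p^k)/\Lambda^2\big).\tag{9}$$
>
> **Step 4: Output.** Adopt the profile of the last iteration.

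We state the analysis in a local form, which Section V will also use.

**Lemma 3.** Let $\beta\le\gamma/4$ and $\eta\le\gamma$. Let $S$ be a set of at most $M$ users with distinct indices, such that every $j\in S$ satisfies the following during Steps 2–4.

- $\mathcal N_j\subseteq S$.
- User $j$ is reliable and decodes all packets from $\mathcal N_j\setminus\{j\}$.
- The sum of $\|b_{ji}\|$ over users $i\notin\mathcal N_j$ that are not permanently silent is at most $\gamma$.

Then the output satisfies $\Delta_j\le\varepsilon$ for all $j\in S$.

**Theorem 3.** Assume (A1) and (A2) with $\beta\le\eta/16$, where $\eta$ is given by (7). Algorithm II returns an $\varepsilon$-NE with probability at least $1-\varphi$ after
$$\tilde O\Big(\frac{N^7\Lambda^5}{\varepsilon^2(\mu+\varepsilon)^2}\Big)$$
slots. Here $\tilde O$ hides an absolute constant and a fixed power of $\ln(N\Lambda/(\varepsilon\varphi))$.

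*Proof:* See Appendix E for both statements.

Thus the exponential lower bound for general $N$-player games [11] does not extend to this game, even when the fading of different links is arbitrarily correlated.

## V. Learning NE in Large Spatial Networks

We now add a geometric assumption.

**(A3)** The users have locations $z_j\in\mathbb R^d$. Every unit ball contains at most $\Lambda$ of them, and $G_{ji}^k\le\Lambda(1+|z_i-z_j|)^{-\alpha}$ almost surely for some $\alpha>d$.

Nearby users may still interfere far more strongly than they receive their own signals. In this section $\mu=0$, and the public parameters are only $K,\Lambda,d,\alpha,\varepsilon$. A user knows neither $N$, nor an index, nor any location.

The idea is that a small random set of users withdraws, after which a given remaining user is likely to have few ancestors. Put $\theta=\varepsilon/8$. The parameters $\eta,L,M,Q,\ell$ are specified in Appendix F.

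> **Algorithm III**
>
> **Step 1: Discovery.** Each user draws a uniform label from $\{1,\dots,Q\}$. Perform link discovery with labels in place of indices. Users with the same label transmit in the same turn, and a user ignores its own label.
>
> **Step 2: Random balls.** Each user $v$ now draws a uniform priority from $\{1,\dots,Q\}$ and an independent radius $t_v\in\{0,\dots,L\}$, with $\Pr(t_v=t)=\theta(1-\theta)^t$ for $t<L$. Priorities, radii and hop counts are relayed for $L$ rounds.
>
> **Step 3: Withdrawal.** Let $\operatorname{dist}(v,j)$ be the directed hop distance. The *leader* of $j$ is the user $v$ of highest priority with $\operatorname{dist}(v,j)\le t_v$. User $j$ *withdraws* if $\operatorname{dist}(v,j)=t_v$ for its leader. Decisions are announced in one more round, after which withdrawn users stay silent.
>
> **Step 4: Learning.** The remaining users delete withdrawn users from their sets $\mathcal N_j$ and run Steps 2–4 of Algorithm II with parameter $M$.

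**Theorem 4.** Assume (A1)–(A3). There are constants $c=c(d,\alpha)$ and $C=C(d,\alpha,\Lambda)$ with the following property. If $\beta\le\varepsilon^c/C$, then for all $N$ and $K$, Algorithm III stops after at most $C\varepsilon^{-c}$ slots. Its output $p$ satisfies
$$\Pr\big(\Delta_j(p)>\varepsilon\big)\le\varepsilon\quad\text{for every user }j.$$

*Proof:* See Appendix F.

**Remark 3.** The guarantee cannot hold for all users simultaneously in a time independent of $N$. The instance behind Theorem 2(iii) is a line network, which satisfies (A3) for large enough $\Lambda$.

## VI. Conclusion

For bounded fading, weak interference is not needed to learn the stochastic power control game from local gradient feedback. With a fixed number of users, an approximate NE can be reached as quickly as an isolated link learns its own allocation, up to logarithmic factors and uniformly in the number of channels. The learning time can also be made polynomial in the number of users. Under path loss and bounded density, a per-user guarantee takes a time independent of that number. We leave open whether one algorithm can combine the optimal dependence on $\varepsilon$ with polynomial dependence on $N$.

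## Appendix A: Proof of Lemma 1

(i) Let $Y=G_{ji}^k\bar p_i^k$ and $X=\sum_{l\ne i}G_{jl}^kp_l^k$. Since $\bar s_j^k$ is monotone in $p_i^k$, the change is at most
$$\mathbb E\,\frac{G_{jj}^kY}{(1+X)(1+X+Y)}\le\mathbb E\,\frac{G_{jj}^kY}{1+Y}=b_{ji}^k\le\mathbb E[G_{jj}^kG_{ji}^k].$$

(ii) The largest scale lies in $[\Lambda,2\Lambda)$. Hence $\omega_a:=(\eta/a)^2$ satisfies $4\xi\le\omega_a\le1$ for every scale. On an uncorrupted channel, $|\hat b_{ji}^k-b_{ji}^k|\le\eta/4$.

If $b_{ji}=0$, each $C_{ji}(a)$ contains only corrupted channels, so $j$ does not hear $i$.

Now suppose that $j$ does not hear $i$, and let $k$ be uncorrupted. If $\hat b_{ji}^k<\eta$, then $b_{ji}^k\le2\eta$. Otherwise let $a$ be the largest scale with $k\in C_{ji}(a)$. Either $\hat b_{ji}^k<2a$ or $a\ge\Lambda$, and in both cases $b_{ji}^k\le3a$. Since $|C_{ji}(a)|<\omega_aK$,
$$\|b_{ji}\|^2\le4\eta^2+\sum_a9a^2\omega_a+\Lambda^2\xi=\Big(4+9J+\frac1{16}\Big)\eta^2\le16J\eta^2.$$

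(iii) The sender transmits the packet once for each scale. Fix a scale $a$, and put $\omega=\omega_a$, $w=\lceil4/\omega\rceil$ and $A=2^w$.

Consider words of length $K$ over an alphabet of size $A$. At most $2^KA^{K-\omega K/2}$ words agree with a given word in more than $\omega K/2$ positions. Greedy selection therefore gives at least $A^{\omega K/2}2^{-K}\ge2^K$ codewords, any two of which agree in at most $\omega K/2$ positions.

User $i$ sends the $k$th symbol of its codeword on channel $k$, using $w$ probes of accuracy $a/8$. It transmits at its mask for a one and is silent for a zero.

User $j$ decodes at a scale with $|C_{ji}(a)|\ge\omega K$. It subtracts each reading from its stored reading of the zero profile. On an uncorrupted channel of $C_{ji}(a)$, the result is at most $a/4$ for a zero. For a one it is at least $b_{ji}^k-a/4\ge a/2$. So the symbol on that channel is recovered.

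Fewer than $\omega K/4$ channels are corrupted. On $C_{ji}(a)$, the true codeword therefore agrees with the received word in more than $3\omega K/4$ positions. Any other codeword agrees in fewer than $\omega K/2+\omega K/4$ positions. Decoding by maximum agreement succeeds.

The scale uses $2\Lambda w\lceil2048\Lambda^2\ell/a^2\rceil=O(\Lambda^3\ell/\eta^2)$ slots, and there are $J$ scales. ∎

## Appendix B: Proof of Lemma 2

(i) Fix a component and the powers of its outside ancestors. Apply Brouwer's theorem to the map that sends each member's $p_j$ to the Euclidean projection of $p_j+\sigma_j(p)$ onto $\Phi_j'$. A fixed point satisfies (6), even with $0$ in place of $\delta$.

The set of ancestors of $j$ is closed under taking predecessors. Its strongly connected components are therefore components of the whole graph. By induction in topological order, the rule assigns them the same powers in both graphs.

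(ii) By (2), $-\partial\bar s_j^k/\partial p_j^k\ge\mu$ whenever all powers lie in $[0,1]$. For $q\in\Phi_j'$ and $v=q-p_j$, (6) gives
$$\frac{\bar R_j(q,p_{-j})-\bar R_j(p)}K\le\langle\bar s_j(p),v\rangle-\frac\mu2\|v\|^2\le\delta+14\gamma\|v\|-\frac\mu2\|v\|^2\le\delta+\frac\varepsilon2.$$
The last step uses $\|v\|\le1$ if $14\gamma=\varepsilon/2$. Otherwise it follows by maximizing the quadratic.

Any point of $\Phi_j$ can be moved into $\Phi_j'$ by removing at most $\delta K$ power in total: first enforce the rounded masks, and then, if necessary, the rounded budget. Since $\bar s_j^k\le\Lambda$, this costs at most $\Lambda\delta$ per channel. Hence $\Delta_j(p)\le(\Lambda+1)\delta+\varepsilon/2=\varepsilon$. ∎

## Appendix C: Proof of Theorem 1 and Corollary 1

*Interpolation.* Fix $j$ and $k$. Let $F(x)$ be the value of $\bar s_j^k$ at $p_i^k=\tilde p_i^kx_i$, for $x\in[0,1]^N$. As a function of one coordinate $x_i$, it is an expectation of functions $g/(A+Bx_i)$ with $A\ge1$ and $g,B\in[0,\Lambda]$. With $u=B(1-x_i)/(A+B)\le\Lambda/(1+\Lambda)$,
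$$\frac g{A+Bx_i}=\frac g{A+B}\sum_{m<D}u^m+\frac{g\,u^D}{A+Bx_i}.$$
So in each coordinate, $F$ is within $\Lambda e^{-D/(1+\Lambda)}$ of a polynomial of degree less than $D$.

Let $I_i$ denote interpolation in coordinate $i$. Interpolation at $D$ Chebyshev nodes has sup-norm operator norm at most $1+\frac2\pi\ln D\le\kappa$ [19]. Consequently
$$\|F-I_iF\|_\infty\le2\kappa\Lambda e^{-D/(1+\Lambda)}.$$
The identity
$$F-I_1\cdots I_NF=\sum_iI_1\cdots I_{i-1}(F-I_iF)$$
and (8) now give $\|F-I_1\cdots I_NF\|_\infty\le\gamma$.

*Correctness.* Suppose that $\beta\le\min\{\eta/16,\zeta/2\}$. By (5), all users are reliable with probability at least $1-\varphi$. On this event, Lemmas 1(iii) and 2(i) show that the output $p$ is the canonical profile.

Let $p^\circ$ be $p$ with the users outside $\mathcal N_j$ silenced. On an uncorrupted channel, the rounded readings have error at most $2\zeta$, so
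$$|\sigma_j^k(p)-\bar s_j^k(p^\circ)|\le\gamma+2\zeta\kappa^N=3\gamma.$$
The corrupted channels add at most $\Lambda\sqrt\xi\le\gamma$ in norm. By Lemma 1(i), Lemma 1(ii) and (7), $\|\bar s_j(p^\circ)-\bar s_j(p)\|\le\gamma$. Thus $\|\sigma_j(p)-\bar s_j(p)\|\le5\gamma$, and Lemma 2(ii) applies.

*Duration.* Implied constants here depend on $N$, and polynomially on $\Lambda$. Since $\gamma\ge\varepsilon/28$, both $D$ and $J$ are $O(\ln(1/\varepsilon))$. Maximality in (7) gives $\eta^{-2}=O(J/\gamma^2)$. Also $\kappa^{2N}=O(\ln(1/\varepsilon))$. Hence the hypothesis on $\beta$ implies the condition used above.

Put $\mathsf L=\ln(1/(\varepsilon\varphi))$. The number of probes is polynomial in $1/\varepsilon$, so $\ell=O(\mathsf L)$.

Steps 1 and 2 take $O(\ell/\eta^2+D^N\ell/\zeta^2)=O(\mathsf L^{N+2}/\gamma^2)$ slots. A record has $O(KD^N\mathsf L)$ bits, so Step 3 uses $O(\mathsf L^{N+1})$ packets. Each packet takes $O(\mathsf L^3/\gamma^2)$ slots. The total is $O(\mathsf L^{N+4}/\gamma^2)$, which proves Theorem 1.

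*Proof of the corollary.* In stage $t\ge1$, run Algorithm I with $\varepsilon=\varphi=2^{-t}$. Pad it to $T_t=\lceil C'2^tt^{N+4}\rceil$ slots, where $C'\ge1$ depends on $N,\Lambda,\mu$. Then transmit its output for $tT_{t+1}$ slots.

The learning slots have density zero. By the Borel–Cantelli lemma, almost surely all but finitely many stages succeed. While the output of stage $t$ is being transmitted, $2^t\le n=O(2^tt^{N+5})$. Thus $2^{-t}=O(n^{-1}\ln^{N+5}n)$. Finally, the gaps are continuous on a compact set, and they all vanish exactly at the NE. ∎

## Appendix D: Proof of Theorem 2

All masks and budgets equal $1$. In (i) and (ii) we construct two instances with no common $\varepsilon$-optimal allocation. The two output laws must then be at total variation distance at least $1/2$. By Pinsker's inequality, the relative entropy between the two laws of the observations is at least $1/2$.

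(i) Put $g=2\sqrt\mu\le1/4$ and $t=24\sqrt{\varepsilon(\mu+\varepsilon)}\le1/4$. The gains are deterministic, equal to $(g+t,g)$ or $(g,g+t)$. Both instances satisfy (2).

In the first instance, the derivative of $\bar R(x,1-x)$ is
$$\frac{g+t}{1+(g+t)x}-\frac g{1+g(1-x)}.$$
It is decreasing, it is at least $t/2$ at $x=1/2$, and its slope is at least $-2(g+t)^2$. So every allocation with $p^1\le1/2$ is no better than $(\frac12,\frac12)$. From that point, shifting $u=\min\{\frac12,t/(4(g+t)^2)\}$ units of power to channel 1 gains, per channel, at least
$$\frac{tu}8=\min\Big\{\frac t{16},\frac{t^2}{32(g+t)^2}\Big\}>\varepsilon.$$
For the last inequality, note that $t\ge24\varepsilon$. The second term is at least $1/128$ if $t>g$, and at least $t^2/(512\mu)>\varepsilon$ otherwise.

By symmetry, allocations with $p^2\le1/2$ fail in the second instance. No allocation succeeds in both.

Let the feedback consist of conditionally independent $\pm1$ variables with means $\bar s^k(p)$. These means lie in $[0,1/2]$ and differ between the instances by at most $t$. Bounding relative entropy by the $\chi^2$ divergence gives at most $4t^2/3$ per channel and slot. By the chain rule, $8Tt^2/3\ge1/2$, which is the claim.

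(ii) Let the gains be $(1,0)$ with probability $\frac12+\vartheta$ and $(0,1)$ otherwise. Take $\vartheta=\pm t$ with $t=2\sqrt\varepsilon\le1/6$, so that (2) holds with $\mu=1/12$.

Let $F_\vartheta$ be the rate per channel. Its maximizer is $(\frac12+3\vartheta,\frac12-3\vartheta)$, and
$$\max F_\vartheta-\max F_0=\tfrac12\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\vartheta)\,\big\|\,\mathrm{Ber}(\tfrac12)\big)\ge\vartheta^2.$$
Since $F_t+F_{-t}=2F_0$, the two gaps of any allocation sum to at least $2t^2=8\varepsilon$. The relative entropy per slot is $2t\ln\frac{1+2t}{1-2t}\le12t^2$. Hence $T\ge1/(24t^2)=1/(96\varepsilon)$.

(iii) User 1 receives no interference and has direct gains $(1,0)$ or $(0,1)$. Users $2,\dots,N$ are inverters. In an $\varepsilon$-NE, $x_1>3/4$ in the first instance and $x_1<1/4$ in the second.

If $x_{j-1}\le1/4$, then (3) is at least $1/36$, so $\Delta_j\le\varepsilon$ forces $x_j>3/4$. If $x_{j-1}\ge3/4$, then (3) is at most $-3/260$, so $\Delta_j\le\varepsilon$ forces $x_j<1/4$. Thus $x_N$ identifies the instance.

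By induction, the feedback of user $j$ before slot $j$ does not depend on the instance. If $T<N$, the output of user $N$ has the same law in both instances, which is a contradiction. ∎

## Appendix E: Proof of Lemma 3 and Theorem 3

All ancestors of a member of $S$ lie in $S$. By induction on the iterations, the members of $S$ hold correct copies of their ancestors' beliefs and play the canonical profile of $S$.

Fix $j\in S$. Let $\nu^k$ be the law of $(G_{ji}^k)_{i\in\mathcal N_j}$ rounded down to $\mathcal G_j$, and put $\sigma_*^k(p)=\mathbb E_{\nu^k}\psi_g(p^k)$.

Each partial derivative of $\psi_g$ in $g$ is at most $\Lambda$ in absolute value, so rounding costs at most $M\Lambda h=\gamma$. By Lemma 1(i), the users outside $\mathcal N_j$ contribute at most $\gamma$ in norm. Hence, whatever those users transmit,
$$\|\sigma_*(p)-\bar s_j(p)\|\le2\gamma.\tag{10}$$
The error of $y_j$ is at most $\gamma$ on uncorrupted channels. Corrupted channels add at most $\Lambda\sqrt\xi\le\gamma$ in norm. Therefore
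$$\|y_j-\sigma_*(p)\|\le4\gamma.\tag{11}$$

Consider the potential
$$\Psi=\frac1K\sum_k\mathrm{KL}(\nu^k\|\pi_j^k)\ge0.$$
Initially $\Psi\le\ln|\mathcal G_j|\le M\ln(1+M\Lambda^2/\gamma)$.

Put $\lambda=r_j^k/\Lambda^2$. Since $\psi_g\in[0,\Lambda]$, Hoeffding's lemma shows that the update (9) changes the $k$th relative entropy by
$$\ln\mathbb E_{\pi_j^k}e^{\lambda\psi_g}-\lambda\sigma_*^k\le\lambda(\sigma_j^k-\sigma_*^k)+\frac{\lambda^2\Lambda^2}8.$$
We have $\sigma_j-\sigma_*=-r_j+(y_j-\sigma_*)$, and an update occurs only when $\|r_j\|>8\gamma$. By (11), an update therefore changes $\Psi$ by at most
$$\frac1{\Lambda^2}\Big(-\|r_j\|^2+4\gamma\|r_j\|+\frac18\|r_j\|^2\Big)\le-\frac{3\|r_j\|^2}{8\Lambda^2}\le-\frac{\gamma^2}{\Lambda^2}.$$

Each user thus updates at most $U$ times. In one of the $MU+1$ iterations, every member of $S$ reports "keep". By rule (b), the beliefs and powers of $S$ never change afterwards.

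At the output, each $j\in S$ has therefore passed the test $\|r_j\|\le8\gamma$ with its current belief and the current powers of $\mathcal N_j$. Both $\sigma_j$ and $\sigma_*$ depend on the profile only through those powers. So (11) gives $\|\sigma_j(p)-\sigma_*(p)\|\le12\gamma$, and (10) gives $\|\sigma_j(p)-\bar s_j(p)\|\le14\gamma$. Lemma 2(ii) completes the proof of Lemma 3.

For Theorem 3, take $S=\mathcal N$. By (5), (7) and Lemma 1, the hypotheses hold with probability at least $1-\varphi$. There are $\tilde O(N^2\Lambda^2/\gamma^2)$ iterations. Each uses $\tilde O(N^3)$ packets, and each packet takes $\tilde O(\Lambda^3N^2/\gamma^2)$ slots. The other steps are of lower order, so the total is $\tilde O(N^7\Lambda^5/\gamma^4)$. ∎

## Appendix F: Proof of Theorem 4

*Parameters.* By (A3), there is a constant $C_0=C_0(d,\alpha,\Lambda)$ with the following two properties for every $j$.

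- At most $V(r)=\lceil C_0(1+r)^d\rceil$ users lie within distance $r$ of $j$.
- On every channel, the signatures at $j$ of users farther than $r$ sum to at most $\tau(r)=C_0(1+r)^{d-\alpha}$. The same bound holds for the sum of their norms.

The second property follows from $b_{ji}^k\le\Lambda^2(1+|z_i-z_j|)^{-\alpha}$.

Choose the parameters in the following order, taking each integer as small as possible and $\eta$ as the largest admissible power of $1/2$.

1. $r_0\ge1$ with $\tau(r_0)\le\gamma/2$, and $\eta$ with $4\eta\sqrt J\,V(r_0)\le\gamma/2$.
2. $r_1\ge r_0$ with $\tau(r_1)\le\eta/32$.
3. $L\ge1$ with $V(Lr_1)(1-\theta)^L\le\varepsilon/8$, and $\rho=(2L+1)r_1$.
4. $H\ge\max\{2eV(\rho),\log_2(4/\varepsilon)\}$, $r_2=H\rho$ and $M=V(r_2)$.
5. $r_3=r_2+(L+2)r_1$ and $Q\ge4V(r_3)^2/\varepsilon$.
6. $\ell=\ln\big(8V(r_3)\Pi/(\xi\varepsilon)\big)$.

Require $\beta\le\eta/32$. All these parameters, and $1/\eta$, are polynomially bounded in $1/\varepsilon$, with exponents depending only on $d$ and $\alpha$. A round has $Q$ turns. A message holds at most $M$ records, each of polynomially many packets. There are polynomially many rounds, which gives the claimed duration.

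*A random graph.* After Step 1, define a digraph $\mathcal D$ on all users. It has an arc $i\to j$ if $|z_i-z_j|\le r_1$ and $j$ hears the label of $i$. This graph is independent of the priorities and radii. Define leaders and withdrawals with respect to $\mathcal D$, breaking ties in a fixed order. We show below that, with high probability, these are the decisions actually taken near a given user.

*Four events.* Fix a user $o$. Each of the following fails with probability at most $\varepsilon/4$.

(E1) Within distance $r_3$ of $o$, the labels are distinct and the priorities are distinct. The failure probability is at most $V(r_3)^2/Q$.

(E2) All users within distance $r_3$ of $o$ are reliable. This follows from (5).

(E3) User $o$ does not withdraw. To see this, condition on $\mathcal D$ and the priorities. The event that $v$ is the leader of $o$ depends on $t_v$ only through $t_v\ge\operatorname{dist}(v,o)$. If $\operatorname{dist}(v,o)<L$, equality then has conditional probability $\theta$. Users at hop distance $L$ contribute at most $V(Lr_1)(1-\theta)^L$. The total is at most $\varepsilon/4$.

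(E4) There is no sequence $v_1,\dots,v_H$ with strictly decreasing priorities in which $v_1$ is within $\rho$ of $o$ and consecutive terms are within $\rho$ of each other. The failure probability is at most $V(\rho)^H/H!\le2^{-H}$.

Assume from now on that all four events hold.

*Communication near $o$.* Let $j$ be within $r_3-r_1$ of $o$. By (E1), the users within $r_1$ of $j$ have distinct labels. By Lemma 1(i), all other users together change the mean feedback of $j$ by at most $\tau(r_1)$. Lemma 1 therefore applies to the users within $r_1$ of $j$, with bias $\beta+\tau(r_1)\le\eta/16$.

A label carried by none of these users has zero signature and is not heard. So the labels that $j$ hears correspond exactly to its incoming arcs in $\mathcal D$, and $j$ decodes the packets on those arcs. The signatures of all other users have total norm at most
$$4\eta\sqrt J\,V(r_0)+\tau(r_0)\le\gamma.\tag{12}$$

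Data move one hop per round. Hence every user within $r_2+r_1$ of $o$ takes the withdrawal decision defined by $\mathcal D$.

*The ancestors of $o$ are few.* Let $S$ be the set of users with a path to $o$ in $\mathcal D$ that avoids all withdrawn users. By (E3), $o\in S$.

Suppose that $i\to j$, that $i$ does not withdraw, and that $v$ is the leader of $i$. Then $\operatorname{dist}(v,i)\le t_v-1$, so $\operatorname{dist}(v,j)\le t_v$. Thus the leader of $j$ has priority at least that of $v$.

Follow a path in $S$ backward from $o$ and list the leaders, deleting consecutive repetitions. Their priorities are nonincreasing. The first leader is within $Lr_1$ of $o$, and consecutive leaders are within $\rho$ of each other.

If the list had $H$ terms, the first $H$ would lie within $r_2$ of $o$. By (E1) their priorities would be strictly decreasing, contrary to (E4). So the list has fewer than $H$ terms, and the path stays within $(H-1)\rho+Lr_1\le r_2$ of $o$. Therefore $|S|\le M$.

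*Conclusion.* After withdrawn users are deleted, $\mathcal N_j\subseteq S$ for every $j\in S$. The members of $S$ have distinct labels, are reliable, decode their packets and satisfy (12). The deleted users are silent. Lemma 3 gives $\Delta_o(p)\le\varepsilon$. The four events hold together with probability at least $1-\varepsilon$. ∎
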